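\documentclass[a4paper,10pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\it Remark}}
\newtheorem{assumption}[theorem]{{\it Assumption}}
\newtheorem{example}[theorem]{{\it Example}}
\newtheorem{algorithm}[theorem]{{\it Algorithm}}

\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Z}{\mathsf Z}
\newcommand{\A}{\mathsf A}
\newcommand{\F}{\mathsf F}

\title{A sharp Smallwood-Sondik type theorem on the Wasserstein space:
how many Lipschitz functions does the value of a Partially Observable
Markov Decision Process need?}
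\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value function of a discounted partially observable Markov decision
process (POMDP) is a supremum of integrals of Lipschitz functions. We
determine how many of them are needed for a uniform error $\epsilon$ when the
state space is compact and the model is Lipschitz. In the worst case the
number is $\exp(\epsilon^{-\beta+o(1)})$, and we compute $\beta$ for each
finite or atomless observation channel, discount factor, dimension $D$ of the
state space and Wasserstein-Lipschitz constant $\ell\ge1$ of the dynamics. For
nonexpansive dynamics the answer is $1/\beta=1/D+1/p^*$, where $p^*$ depends
only on the channel and the discount factor. As the discount factor tends to
one, $p^*$ is asymptotic to the Shannon capacity times the effective horizon.
In all cases $\beta\le p^*$, whatever the dimension. The upper bound is
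attained by a finite set iteration, which answers in this setting a question
of \citet{laschos}. The same exponent governs the memory of nearly optimal
controllers.
\end{abstract}

\section{Introduction}

The value function of a partially observable Markov decision process (POMDP)
is convex in the belief, and the standard off-line solvers store it as a
maximum of finitely many linear functionals
\citep{smallwood,kaelbling,pineau,porta}. By proving a conjugate duality on
the Wasserstein-1 space, \citet{laschos} obtained a representation of this
kind over Polish state spaces, with Lipschitz functions in the role of
vectors. Their family of functions is uncountable, and they asked for a finite
substitute and a computable algorithm. For a Lipschitz model on a compact
space, the Arzel\`a-Ascoli theorem shows that some finite substitute exists.
What matters is its size, and in this paper we determine that size.

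More precisely, let $(\X,d)$ be the compact state space and let $\phi^*$ be
the optimal value function, for a discount factor $\alpha\in(0,1)$. For a
finite set $\mathcal N$ of Lipschitz functions on $\X$ put
$\phi_{\mathcal N}(\mu):=\max_{f\in\mathcal N}\int f\,d\mu$, and define
\begin{equation}\label{eq:N}
N(\epsilon):=\min\Big\{|\mathcal N|\ \Big|\
\sup_{\mu\in\mathscr P(\X)}|\phi^*(\mu)-\phi_{\mathcal N}(\mu)|\le\epsilon\Big\}.
\end{equation}
If $\X$ has dimension $D$ and the returns of all policies are uniformly
Lipschitz, then covering a ball of Lipschitz functions gives
$\log N(\epsilon)=O(\epsilon^{-D})$, up to a logarithm. This bound ignores
that a policy knows only what it has observed, and it turns out not to be of
the right order.

We call the observation channel a \emph{sensor}. It is a stochastic kernel
$Q(dy|z)$ from a space $\Z$ of signals to the observation space $\Y$, and the
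signal is a function of the hidden state and the last action. For
$p\in(0,\infty]$ set
\begin{equation}\label{eq:indices}
(\lambda,s):=\begin{cases}\big(\frac p{p-1},\,1\big)&\text{if }p\ge2,\\[2pt]
\big(2,\,\frac{2p}{p+2}\big)&\text{if }p<2,\end{cases}
\qquad\text{so that}\qquad \frac1s-\frac1\lambda=\frac1p,
\end{equation}
and
\begin{equation}\label{eq:R}
R_p:=\sup_{\omega,\,\mathcal C}\bigg[\sum_{C\in\mathcal C}
\Big(\int Q(C|z)^\lambda\,\omega(dz)\Big)^{s/\lambda}\bigg]^{1/s}\in[1,\infty].
\end{equation}
The supremum is over $\omega\in\mathscr P(\Z)$ and finite Borel partitions
$\mathcal C$ of $\Y$. The function $p\mapsto R_p$ is nonincreasing and
$R_\infty=1$. For $2\le p<\infty$, the number $p\log R_p$ is the R\'enyi
capacity of order $\lambda$ of the sensor.

Let $\mathfrak M(Q,D,\ell)$ be the class of Lipschitz POMDPs with sensor $Q$,
finitely many actions, a state space of dimension at most $D$, and a
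transition kernel that is $\ell$-Lipschitz for the Wasserstein-1 distance. The
precise definition is Assumption \ref{as:model}. Our main result is the
following.

\begin{theorem}\label{th:main}
Let $Q$ be a sensor as in Assumption \ref{as:sensor}, and let
$\alpha\in(0,1)$, $D>0$ and $\ell\ge1$. Define $\beta$ by
\begin{equation}\label{eq:beta}
\frac1\beta:=\sup\Big\{\frac1p+\frac\eta D\ \Big|\
p\in(0,\infty],\ \eta\in[0,1],\ \alpha\,\ell^{\eta}R_p<1\Big\}.
\end{equation}
\begin{enumerate}[(a)]
\item For every POMDP in $\mathfrak M(Q,D,\ell)$ and every $\beta'>\beta$
there is a constant $c$ such that $\log N(\epsilon)\le c\,\epsilon^{-\beta'}$
for all $\epsilon\in(0,1)$. Algorithm \ref{algo} produces an approximating set
that obeys this bound.
\item For every $\beta'\in(0,\beta)$ there is a POMDP in
$\mathfrak M(Q,D,\ell)$ such that $\log N(\epsilon)\ge\epsilon^{-\beta'}$ for
all sufficiently small $\epsilon$. This remains true if arbitrary bounded
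Borel functions are allowed in \eqref{eq:N}.
\end{enumerate}
\end{theorem}

Note that (b) holds for the given sensor, and not only for a specially
designed one. To read the formula, let
\[
p^*:=\inf\{p\in(0,\infty]\mid\alpha R_p<1\}.
\]

\begin{corollary}\label{cor:formula}
\begin{enumerate}[(i)]
\item If $\ell=1$, then $\dfrac1\beta=\dfrac1D+\dfrac1{p^*}$.
\item For all $D$ and $\ell$ we have $\beta\le p^*$, and $\beta\to p^*$ as
$D\to\infty$ or $\ell\to\infty$.
\item If $R_p<\infty$ for some finite $p$, then $(1-\alpha)p^*$ converges, as
$\alpha\to1$, to the Shannon capacity of $Q$.
\end{enumerate}
\end{corollary}

Thus, once $R_p<\infty$ for some finite $p$, the exponent stays bounded as the
dimension grows. The proof of the Corollary is in the Appendix.

\begin{example}
Refining $\mathcal C$ increases the sum in \eqref{eq:R}, and this sum is
concave in $\omega$. For a noiseless sensor with $m$ letters we get
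$R_p=m^{1/p}$, so that for $\ell=1$
\[
\frac1\beta=\frac1D+\frac{\log(1/\alpha)}{\log m}.
\]
Covering the Lipschitz ball gives the first term alone, and counting policy
trees gives the second alone. Neither bound is sharp.

For the binary symmetric sensor with error probability $e\ne\frac12$ we get
$R_p=2^{1/p}(e^\lambda+(1-e)^\lambda)^{1/\lambda}$.

Finally, let $Q(\cdot|z)$ be the normal law on $\mathbb R^m$ with identity
covariance and mean $z$, where $|z|\le b$. Then $R_p=\infty$ for $p<2$, and
the inequalities of Minkowski and Jensen give $R_p\le e^{b^2/(2(p-1))}$ for
$p\ge2$. Hence, for every $m$,
\[
2\le p^*\le\max\Big\{2,\ 1+\frac{b^2}{2\log(1/\alpha)}\Big\}.
\]
In particular $\beta=2D/(D+2)$ when $\ell=1$ and $0<b^2\le2\log(1/\alpha)$.
\end{example}

The theorem also has a consequence that does not refer to duality. A
\emph{finite controller} is a finite set of nodes, each carrying an action and
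a Borel map from $\Y$ to the nodes. Each node defines a policy. The controller
is \emph{$\epsilon$-optimal} if for every belief $\mu$ some node earns at
least $\phi^*(\mu)-\epsilon$.

\begin{corollary}\label{cor:memory}
Both bounds of Theorem \ref{th:main} hold when $N(\epsilon)$ is replaced by
the least number of nodes of an $\epsilon$-optimal finite controller.
\end{corollary}

So $\epsilon^{-\beta+o(1)}$ is the worst-case number of bits to which a belief
can be compressed, by any method, if one must then act $\epsilon$-optimally.

\paragraph{Preliminaries} We write $\mathscr P(\X)$ for the Borel probability
measures on $\X$ and $W_1$ for the Wasserstein-1 distance. A Borel space is a
Borel subset of a Polish space. Cells of partitions are nonempty, logarithms
are natural, and $[n]:=\{1,\dots,n\}$. We use twice the following case of
Hoeffding's inequality:
\begin{equation}\label{eq:ball}
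\sum_{j\le n/4}\binom nj\le2^ne^{-n/8}.
\end{equation}

\section{POMDPs}

\subsection{Outline and related literature}

The returns of policies, viewed as functions of a continuous initial state,
were introduced under the name \emph{$\alpha$-functions} by \citet{porta}.
Error bounds for point-based methods are usually stated in terms of a covering
of a set of beliefs \citep{pineau,hsu}. For continuous models, \citet{saldi}
quantize the belief space, and \citet{kara} quantize the hidden state under
Lipschitz conditions of the type used here, with $\alpha\ell<1$. The latter
gives of order $\epsilon^{-D}$ states, which again leads to the exponent $D$.
Particle approximations have error bounds that do not depend directly on the
dimension \citep{lim}, but they concern planning from a given belief. We know
of no earlier determination of the growth of $N(\epsilon)$ for continuous
state spaces.

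Section \ref{sec:upper} proves that the set of \emph{all} $\alpha$-functions
of a given horizon has metric entropy $O(\epsilon^{-\beta'})$. We split each
function into increments over dyadic scales. At scale $\rho$ the geometry
allows $\rho^{-D}$ independent increments, while the sensor allows only
$(\rho^\eta/\epsilon)^p$. Section \ref{sec:lower} turns codes for the sensor
into POMDPs, and a minimax argument shows that the two bounds meet.

Several ingredients come from elsewhere. For $p\ge2$, Lemma \ref{lm:step} is a
form of the additivity of R\'enyi capacity under feedback
\citep{polyanskiy}, and the orders $\lambda\in[1,2]$ are those of the exact
soft-covering exponent of \citet{yagli}. The regime $p<2$ lies beyond the
Monte Carlo rate and needs a further counting argument. Exponents of the form
$1/2+1/D$ are familiar from the entropy of convex hulls \citep{carl}. The
lower bound uses greedy coding in the manner of Feinstein, the method of types
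\citep{csiszar} and the quadratic scoring rule of \citet{brier}. Algorithm
\ref{algo} is a point-based iteration with an acceptance threshold; the new
part is the bound on its output.

\subsection{Setup}

A POMDP with sensor $Q$ consists of a state space $\X$, an action set $\A$, a
transition kernel $P(dx'|x,a)$, a Borel signal map $\zeta:\X\times\A\to\Z$ and
a reward $r:\X\times\A\to\mathbb R$. A policy $\pi$ is a sequence of Borel
maps $\pi_t:\Y^t\to\A$, $t\ge0$. The process evolves by
\[
A_t=\pi_t(Y_1,\dots,Y_t),\quad X_{t+1}\sim P(\cdot|X_t,A_t),\quad
Y_{t+1}\sim Q(\cdot|\zeta(X_{t+1},A_t)).
\]
The law of $X_0$ is the belief at the time of the first decision. For
$T\le\infty$ define
\[
f^\pi_T(x):=\mathbb E^\pi_x\sum_{t<T}\alpha^tr(X_t,A_t),\qquad
\mathcal G_T:=\{f_T^\pi\mid\pi\text{ a policy}\},\qquad
\phi_T(\mu):=\sup_{f\in\mathcal G_T}\int f\,d\mu,
\]
and $\phi^*:=\phi_\infty$. Every $f\in\mathcal G_{T+1}$ has the form
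\begin{equation}\label{eq:backup}
f(x)=r(x,a)+\alpha\iint f_y(x')\,Q(dy|\zeta(x',a))\,P(dx'|x,a)
\end{equation}
with $a\in\A$ and $f_y\in\mathcal G_T$. Conversely, if
$\mathcal N\subset\mathcal G_T$ is finite and $y\mapsto f_y\in\mathcal N$ is
Borel, then \eqref{eq:backup} defines an element of $\mathcal G_{T+1}$, called
a \emph{backup} of $\mathcal N$.

Let $\tilde R(dy|\mu,a)$ be the law of $Y_1$, and $M(\mu,a,y)$ the conditional
law of $X_1$ given $Y_1=y$, when $X_0\sim\mu$ and $A_0=a$. The Bellman
operator is
\[
\mathcal T\phi(\mu):=\max_{a\in\A}\Big(\int r(x,a)\,\mu(dx)
+\alpha\int\phi(M(\mu,a,y))\,\tilde R(dy|\mu,a)\Big).
\]
Integrating \eqref{eq:backup} shows that $\phi_{T+1}\le\mathcal T\phi_T$, and
that $\mathcal T\phi_{\mathcal N}(\mu)$ is the largest $\mu$-integral of a
backup of $\mathcal N$. A \emph{best backup at $\mu$} is found by letting
$f_y\in\mathcal N$ maximize $\int f\,dM(\mu,a,y)$ and then maximizing over
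$a$.

\subsection{Assumptions}

\begin{assumption}\label{as:sensor}
$\Y$ and $\Z$ are Borel spaces, and $Q$ has a Borel density $q(y|z)$ with
respect to a $\sigma$-finite measure $dy$. Moreover:
\begin{enumerate}[(i)]
\item either $\Y$ is finite, or $Q(\cdot|z)$ is atomless for some $z$;
\item for some countable $\Z_0\subset\Z$, the vectors $(q(y|z))_{z\in\Z_0}$,
$y\in\Y$, are nonzero and pairwise not proportional.
\end{enumerate}
\end{assumption}

Condition (ii) is a normalization. It says that observations which always lead
to the same posterior have been merged, and it is used only in the lower
bound. Condition (i) is used only in the upper bound. In the atomless case
$R_p=\infty$ for $p<2$: take $\omega=\delta_z$ and $m$ cells of equal mass,
which gives $R_p\ge m^{1/s-1}$.

\begin{assumption}\label{as:model}
A POMDP with sensor $Q$ belongs to $\mathfrak M(Q,D,\ell)$ if
$2\le|\A|<\infty$ and there are a constant $L$ and a finite measure $\Gamma$
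on $\Y$ such that, for all $x,x'\in\X$ and $a\in\A$:
\begin{enumerate}[(i)]
\item $\X$ is compact, has diameter at most $1$, and is covered by
$L\rho^{-D}$ closed balls of radius $\rho$, for each $\rho\in(0,1]$;
\item $|r|\le1$ and $|r(x,a)-r(x',a)|\le L\,d(x,x')$;
\item $W_1(P(\cdot|x,a),P(\cdot|x',a))\le\ell\,d(x,x')$;
\item $|Q(C|\zeta(x,a))-Q(C|\zeta(x',a))|\le\Gamma(C)\,d(x,x')$ for all Borel
$C\subset\Y$.
\end{enumerate}
\end{assumption}

Condition (iv) holds for Lipschitz observation probabilities on a finite $\Y$,
and for the Gaussian sensor above with a Lipschitz signal map. We assume
neither $\alpha\ell<1$ nor any stability of the filter. Induction on
\eqref{eq:backup} shows that for finite $T$ the functions in $\mathcal G_T$
are Lipschitz, with a common constant that depends on $T$.

\begin{remark}
In the full generality of \citet{laschos}, where rewards may grow linearly and
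the error at $\mu$ is measured relative to $1+\int d(x_0,x)\,\mu(dx)$, a
finite set need not exist. Let the state $(n,j)\in\mathbb N\times\{\pm1\}$ be
constant in time, let the observation be $n$, and let $r=nja$ with $a=\pm1$.
For $g\in\{\pm1\}^k$ let $\mu_g$ be uniform on the points $(k+i,g_i)$. If $g$
and $g'$ differ in at least $k/4$ places, then
$\phi^*(\mu_g)+\phi^*(\mu_{g'})-2\phi^*(\frac{\mu_g+\mu_{g'}}2)\ge\alpha k/2$,
while the tolerance is $O(\epsilon k)$. For small fixed $\epsilon$, Step 3 in
Section \ref{sec:proofb} then shows that $e^{k/8}$ functions are needed, for
every $k$.
\end{remark}

\section{The metric entropy of the $\alpha$-functions}\label{sec:upper}

In this section we fix a POMDP in $\mathfrak M(Q,D,\ell)$ and a number
$\beta'>\beta$. By \eqref{eq:beta} we may choose $p\in(0,\infty]$ and
$\eta\in(0,1]$ with
\begin{equation}\label{eq:choice}
\alpha\ell^\eta R_p<1,\qquad
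\frac1{\beta_0}:=\frac1p+\frac\eta D>\frac1{\beta'}.
\end{equation}
We can take $\eta>0$ because the first inequality is strict. The horizon $T$
is finite. The constants $c,c_1,c_2$ depend on the model, $\alpha$, $\beta'$,
$p$ and $\eta$, but not on $T$ or on any partition, and $c$ may change from
line to line. For $U\in\mathbb R^n$ we write
$\|U\|:=(\frac1n\sum_i|U(i)|^\lambda)^{1/\lambda}$. For a function $f$ on $\X$
and a pair $e=(x,x')$ we write $\Delta f(e):=f(x)-f(x')$, and we call
$d(x,x')$ the length of $e$.

\subsection{A potential on the tree of histories}

The sensor enters through the following inequality. For $m\in\mathscr P(\Z)$
put $Q(C|m):=\int Q(C|z)\,m(dz)$.

\begin{lemma}\label{lm:step}
Let $U\in[0,\infty)^n$ and $m_1,\dots,m_n\in\mathscr P(\Z)$. For every finite
partition $\mathcal C$ of $\Y$,
\[
\sum_{C\in\mathcal C}\big\|\big(U(i)\,Q(C|m_i)\big)_i\big\|^s\le R_p^s\,\|U\|^s.
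\]
\end{lemma}
\begin{proof}
We may assume $U\ne0$. Let
$\omega:=\sum_iU(i)^\lambda m_i/\sum_iU(i)^\lambda$. Since $\lambda\ge1$,
Jensen's inequality gives
$\|(U(i)Q(C|m_i))_i\|^\lambda\le\|U\|^\lambda\int Q(C|z)^\lambda\omega(dz)$.
Raise this to the power $s/\lambda$ and sum over $C$.
\end{proof}

Fix a finite partition $\mathcal C$. A \emph{history} of length $|h|=t$ is a
word $h=(a_0,C_1,\dots,a_{t-1},C_t)$ of actions and cells, and $haC$ denotes
its extension by $(a,C)$. Define
\[
\mu_h^x(B):=\mathbb P_x(X_t\in B,\ Y_1\in C_1,\dots,Y_t\in C_t),\qquad
g_{h,a}(x):=\alpha^t\int r(\cdot,a)\,d\mu_h^x,
\]
where the actions are held fixed at $a_0,\dots,a_{t-1}$. A
\emph{$\mathcal C$-policy} is a policy that sees only the cells of the
observations. For such a policy we write $h\in\pi$ if $|h|<T$ and the actions
in $h$ are those that $\pi$ prescribes along the cells of $h$. We write
$\pi(h)$ for the next action. Then
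\begin{equation}\label{eq:expand}
f_T^\pi=\sum_{h\in\pi}g_{h,\pi(h)}.
\end{equation}

\begin{lemma}\label{lm:potential}
There are $\gamma\in(0,1)$ and $c_1$ with the following property. For every
$\mathcal C$ and all pairs $e_1,\dots,e_n$ of length at most $\rho$, there are
numbers $u_h\ge0$ such that, for all $h$ and $a$,
\[
u_\emptyset\le c_1\rho^\eta,\qquad
\sum_{C\in\mathcal C}u_{haC}^s\le\gamma\,u_h^s,\qquad
\big\|\big(\Delta g_{h,a}(e_i)\big)_i\big\|\le u_h.
\]
\end{lemma}
\begin{proof}
Write $P_a:=P(\cdot|\cdot,a)$ and $O_{a,C}(x):=Q(C|\zeta(x,a))$. Let
$\bar P_a$ be a Borel kernel on $\X^2$ such that $\bar P_a(\cdot|x,x')$ is a
$W_1$-optimal coupling of $P_a(\cdot|x)$ and $P_a(\cdot|x')$
\citep[Corollary 5.22]{villani}. By Jensen's inequality,
\begin{equation}\label{eq:coupling}
\int d^\eta\,d\bar P_a(\cdot|x,x')\le\ell^\eta d(x,x')^\eta.
\end{equation}
Fix $e_i=(x,x')$, and define measures on $\X^2$ by
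\[
\kappa_\emptyset:=\delta_{(x,x')},\qquad
\kappa_{haC}(dx_1,dx_2):=O_{a,C}(x_1)\,(\kappa_h\bar P_a)(dx_1,dx_2).
\]
The first marginal of $\kappa_h$ is $\mu_h^x$. Let $\vartheta_h$ be its second
marginal minus $\mu_h^{x'}$. Then $\vartheta_\emptyset=0$ and
\[
\vartheta_{haC}(dx_2)=O_{a,C}(x_2)\,(\vartheta_hP_a)(dx_2)
+\int_{x_1}\big(O_{a,C}(x_1)-O_{a,C}(x_2)\big)(\kappa_h\bar P_a)(dx_1,dx_2).
\]
Put $U_h(i):=\int d^\eta\,d\kappa_h$ and $V_h(i):=|\vartheta_h|(\X)$. Since
$d\le d^\eta$, Assumption \ref{as:model} and \eqref{eq:coupling} give
\begin{align}
|\Delta g_{h,a}(e_i)|&\le\alpha^{|h|}\big(L\,U_h(i)+V_h(i)\big),\label{eq:gUV}\\
U_{haC}(i)&\le\ell^\eta U_h(i)\,Q(C|m_i),\nonumber\\
V_{haC}(i)&\le V_h(i)\,Q(C|m_i')+\ell^\eta U_h(i)\,\Gamma(C).\nonumber
\end{align}
Here $m_i$ is the law of $\zeta(x_1,a)$ under the normalization of
$d^\eta\cdot(\kappa_h\bar P_a)$, and $m_i'$ is the law of $\zeta(x_2,a)$ under
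the normalization of $|\vartheta_h|P_a$. If one of these measures vanishes,
the corresponding law is arbitrary. Neither law depends on $C$.

The sum $\sum_C\Gamma(C)^s$ is bounded independently of $\mathcal C$. This is
clear if $s=1$. If $s<1$, then $R_p<\infty$ forces $\Y$ to be finite. Hence
Lemma \ref{lm:step} and the subadditivity of $v\mapsto v^s$ give
\[
\sum_C\|U_{haC}\|^s\le(\ell^\eta R_p)^s\|U_h\|^s,\qquad
\sum_C\|V_{haC}\|^s\le R_p^s\|V_h\|^s+c\,\|U_h\|^s.
\]
Let $\gamma_0:=(\alpha\ell^\eta R_p)^s<1$. Choose $\gamma\in(\gamma_0,1)$, and
then $K\ge L^s$ with $\alpha^sc\le K(\gamma-\gamma_0)$. Define
\[
u_h^s:=\alpha^{s|h|}\big(K\|U_h\|^s+\|V_h\|^s\big).
\]
The first claim holds with $c_1=K^{1/s}$. The second follows from the two
inequalities above, since $(\alpha R_p)^s\le\gamma_0$. The third follows from
\eqref{eq:gUV}.
\end{proof}

\subsection{Shattering by increments}

A class $\mathcal F$ of real functions \emph{$\delta$-shatters} the points
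$e_1,\dots,e_n$ if there are levels $l_1,\dots,l_n$ such that, for every
$\sigma\in\{\pm1\}^n$, some $F\in\mathcal F$ satisfies
$\sigma_i(F(e_i)-l_i)\ge\delta$ for all $i$.

\begin{proposition}\label{pr:fat}
There is a constant $c_2$ such that:
\begin{enumerate}[(i)]
\item $|f(x)-f(x')|\le c_2\,d(x,x')^\eta$ for all $f\in\mathcal G_T$;
\item if $p<\infty$ and $\{\Delta f\mid f\in\mathcal G_T\}$ $\delta$-shatters
$n$ pairs of length at most $\rho$, then $n\le(c_2\rho^\eta/\delta)^p$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each claim involves finitely many policies and initial states at a time. By
Lemma \ref{lm:quantize} in the Appendix, we may assume that all these policies
are $\mathcal C$-policies for one partition $\mathcal C$, after replacing
$\delta$ by $\delta/2$ in (ii). Take $u_h$ from Lemma \ref{lm:potential} and
put $w:=c_1\rho^\eta$. For every $\mathcal C$-policy $\pi$,
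\begin{equation}\label{eq:level}
\sum_{h\in\pi,\ |h|=t}u_h^s\le\gamma^tw^s.
\end{equation}
For a single pair $e$ of length $\rho$, \eqref{eq:expand} and $s\le1$ give
$|\Delta f^\pi_T(e)|\le\sum_{h\in\pi}u_h\le w(1-\gamma)^{-1/s}$. This proves
(i). We prove (ii) in three steps.

Step 1. Define $\tau>0$ by
\begin{equation}\label{eq:tau}
\frac{(w/\tau)^s}{1-\gamma}=\frac n{16\log|\A|}=:k.
\end{equation}
Call $h$ \emph{heavy} if $u_h>\tau$ and \emph{light} otherwise. By
\eqref{eq:level}, each policy has at most $k$ heavy histories. Since
$u_{haC}\le u_h$, every prefix of a heavy history is heavy. Call two
$\mathcal C$-policies equivalent if they have the same heavy histories and
take the same actions at them.

List the heavy histories of $\pi$ by length, and lexicographically within each
length, and record the action of $\pi$ at each of them. The actions recorded
so far determine the next history in the list, or that the list has ended. The
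records therefore form a prefix-free set of words over $\A$ of length at most
$k$, and the record determines the class. So there are at most
$|\A|^k=e^{n/16}$ classes.

Step 2. One class $\Pi$ realizes at least $2^ne^{-n/16}$ of the sign patterns.
By \eqref{eq:ball} and the Sauer-Shelah lemma, there is $I\subset[n]$ with
$|I|>n/4$ on which $\Pi$ realizes every pattern. For independent uniform signs
$\sigma_i$ it follows that
\begin{equation}\label{eq:radlow}
\mathbb E\sup_{\pi\in\Pi}\sum_{i\in I}\sigma_i\,\Delta f_T^\pi(e_i)
\ge\frac{\delta n}8.
\end{equation}

Step 3. Put $\xi_{h,a}:=\sum_{i\in I}\sigma_i\Delta g_{h,a}(e_i)$. The sum in
\eqref{eq:radlow} equals $\sum_{h\in\pi}\xi_{h,\pi(h)}$. Its heavy part is the
same for all $\pi\in\Pi$ and has mean zero, so only light histories
contribute.

Since $\lambda\le2$, we have
$(\sum_i\Delta g_{h,a}(e_i)^2)^{1/2}\le n^{1/\lambda}u_h$. Let
$v_t:=(2\log(2|\A|^{t+1}))^{1/2}\ge1$. For $|h|=t$, Hoeffding's inequality
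gives
\begin{equation}\label{eq:excess}
\mathbb E\big(|\xi_{h,a}|-v_tn^{1/\lambda}u_h\big)_+
\le n^{1/\lambda}u_h\int_{v_t}^\infty2e^{-v^2/2}dv
\le n^{1/\lambda}u_h\,|\A|^{-t-1}.
\end{equation}
By \eqref{eq:level}, the sum of $u_h$ over the light histories of length $t$
of any one policy is at most $\tau^{1-s}\gamma^tw^s$. This applies in
particular to each of the $|\A|^{t+1}$ fixed action sequences
$(a_0,\dots,a_t)$, and these account for all pairs $(h,a)$ with $|h|=t$. Bound
each $\xi_{h,\pi(h)}$ by $v_tn^{1/\lambda}u_h$ plus the excess in
\eqref{eq:excess}, and sum the excesses over all light pairs $(h,a)$. With
\eqref{eq:tau} and \eqref{eq:indices} we obtain
\[
\frac{\delta n}8\le n^{1/\lambda}\tau^{1-s}w^s\sum_{t\ge0}(v_t+1)\gamma^t
=c\,w\,n^{1/\lambda-1/s+1}=c\,w\,n^{1-1/p},
\]
which proves (ii).
\end{proof}

\subsection{The entropy bound}

We need the following theorem of \citet{alon}; see also
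\citet[Theorem 12.8]{anthony}.

\begin{theorem}\label{th:abch}
Let $\mathcal F$ be a class of functions from a finite set $\mathsf E$ to
$[-B,B]$, and let $0<\delta\le B$ and $v\ge1$. Suppose that $\mathcal F$ does
not $\delta/4$-shatter any set of more than $v$ points. Then $\mathcal F$ is
covered by at most $\exp(c_0v\log^2(2B|\mathsf E|/\delta))$ balls of radius
$\delta$ in the supremum norm, where $c_0$ is a universal constant.
\end{theorem}

\begin{theorem}\label{th:entropy}
Let $\epsilon\in(0,1)$. If the elements of $\mathcal N\subset\mathcal G_T$ are
pairwise more than $\epsilon$ apart in the supremum norm, then
$\log|\mathcal N|\le c\,\epsilon^{-\beta'}$.
\end{theorem}
\begin{proof}
Let $J\ge0$ be the least integer with $c_22^{-J\eta}\le\epsilon/4$, and put
$\delta:=\epsilon/(4J+4)$. Let $\mathsf S_j$ be a $2^{-j}$-net of $\X$ with at
most $L2^{jD}$ points, where $\mathsf S_0$ is a single point. For
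$1\le j\le J$, pair each point of $\mathsf S_j$ with a point of
$\mathsf S_{j-1}$ at distance at most $\rho_j:=2^{1-j}$. Call this set of
pairs $\mathsf E_j$.

Suppose that $f,f'\in\mathcal G_T$ differ by at most $2\delta$ on
$\mathsf S_0$, and that $\Delta f,\Delta f'$ differ by at most $2\delta$ on
each $\mathsf E_j$. Then $|f-f'|\le\epsilon/2$ on $\mathsf S_J$, and so
$|f-f'|\le\epsilon$ on $\X$ by Proposition \ref{pr:fat}(i). Hence
$|\mathcal N|\le(c/\delta)\prod_{j=1}^JN_j$, where $N_j$ is the
$\delta$-covering number of $\{\Delta f\mid f\in\mathcal G_T\}$ on
$\mathsf E_j$.

If $c_2\rho_j^\eta\le\delta$, then $N_j=1$. Otherwise, rounding each
coordinate gives $\log N_j\le c\rho_j^{-D}\log(2/\epsilon)$. For $p=\infty$
this is at most $c\delta^{-\beta_0}\log(2/\epsilon)$. For $p<\infty$ we also
apply Proposition \ref{pr:fat}(ii) and Theorem \ref{th:abch}, with
$B=2/(1-\alpha)$, and get
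\[
\log N_j\le c\,m\log^2(2/\epsilon),\qquad
m:=\min\{\rho_j^{-D},(\rho_j^\eta/\delta)^p\}.
\]
Now $m^{1/\beta_0}=m^{\eta/D}m^{1/p}\le\rho_j^{-\eta}\cdot\rho_j^\eta/\delta$,
so $m\le\delta^{-\beta_0}$. Since $J\le c\log(2/\epsilon)$, summing over $j$
gives
$\log|\mathcal N|\le c\,\epsilon^{-\beta_0}\log^{3+\beta_0}(2/\epsilon)$. This
proves the claim, because $\beta_0<\beta'$.
\end{proof}

\subsection{Set iteration}

Given $\epsilon\in(0,1)$, let $T$ be the least integer with
$\alpha^T/(1-\alpha)\le\epsilon/2$, and put $\delta:=(1-\alpha)\epsilon/6$.
Let $\mathcal B$ be a finite $(\delta/c_2)^{1/\eta}$-net of
$(\mathscr P(\X),W_1)$. For instance, one can take the measures on a fine net
of $\X$ whose weights have a fixed large denominator.

\begin{algorithm}\label{algo}
Set $\mathcal N_0:=\{0\}$. For $t=0,\dots,T-1$, begin with
$\mathcal N_{t+1}:=\emptyset$ and go through the beliefs $\nu\in\mathcal B$ in
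any order. At each $\nu$ compute a best backup $f$ of $\mathcal N_t$, and add
it to $\mathcal N_{t+1}$ if
\[
\int f\,d\nu>\int f'\,d\nu+\delta\qquad
\text{for all $f'$ already in }\mathcal N_{t+1}.
\]
Return $\mathcal N_T$.
\end{algorithm}

Like every point-based method, the algorithm presupposes that the integrals in
a backup can be evaluated. It performs $T|\mathcal B|$ backups.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Each $\mathcal N_t$ is a subset of $\mathcal G_t$, so it consists of Lipschitz
functions. By the acceptance rule its elements are pairwise more than $\delta$
apart. Theorem \ref{th:entropy} gives
$\log|\mathcal N_t|\le c\,\epsilon^{-\beta'}$.

On $\mathcal B$ we have
$\mathcal T\phi_{\mathcal N_t}\le\phi_{\mathcal N_{t+1}}+\delta$. By
Proposition \ref{pr:fat}(i) and Jensen's inequality, every
$f\in\mathcal G_{t+1}$ satisfies
$|\int f\,d\mu-\int f\,d\nu|\le c_2W_1(\mu,\nu)^\eta$. Therefore
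$\mathcal T\phi_{\mathcal N_t}\le\phi_{\mathcal N_{t+1}}+3\delta$ on all of
$\mathscr P(\X)$. The operator $\mathcal T$ is monotone and
$\mathcal T(\phi+v)=\mathcal T\phi+\alpha v$ for constants $v$. Induction now
yields
\[
0\le\phi_t-\phi_{\mathcal N_t}\le\frac{3\delta}{1-\alpha}=\frac\epsilon2.
\]
It remains to note that $|\phi^*-\phi_T|\le\epsilon/2$.
\end{proof}

\begin{remark}
The output has the optimal exponent, but $\mathcal B$ may be much larger than
the output. If $\Y$ is finite, one can do without $\mathcal B$: form all
$|\A||\mathcal N_t|^{|\Y|}$ backups, and keep a maximal family whose elements
are pairwise more than $\delta$ apart on a $(\delta/c_2)^{1/\eta}$-net of
$\X$. The same proof applies, and the total number of backups is then
$\exp(O(\epsilon^{-\beta'}))$ as well.
\end{remark}

\section{A lower bound for every sensor}\label{sec:lower}

\subsection{Codes}

\begin{definition}
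Let $b\ge1$ be a power of two and let $\delta\in(0,1]$. A
\emph{$(t,K,b,\delta)$-code} consists of words $z^1,\dots,z^K\in\Z^t$, not
necessarily distinct, and pairwise disjoint sets $B_{i,v}\subset\Y^t$ for
$i\in[K]$ and $v\in[b]$. Each $B_{i,v}$ is a finite union of products of Borel
sets, and
\[
Q^{\otimes t}(B_{i,v}|z^i)\ge\delta/\sqrt b.
\]
The \emph{rate} of the code is $\varrho:=\frac1t\log(Kb)$ and its \emph{loss}
is $\Lambda:=\frac1t\log(1/\delta)$.
\end{definition}

The trivial code, with $t=K=b=\delta=1$ and $B_{1,1}=\Y$, has
$\varrho=\Lambda=0$. The Cartesian product of two codes is a
$(t+t',KK',bb',\delta\delta')$-code. Hence the set of pairs
$(\varrho,\Lambda)$ is closed under convex combinations with rational weights.

\begin{lemma}\label{lm:code}
For every $p\in(0,\infty)$, the supremum of $\varrho/p-\Lambda$ over all codes
is at least $\log R_p$.
\end{lemma}
\begin{proof}
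Fix $\omega$ and $\mathcal C=\{C_j\}$, and let $\Phi$ be the corresponding
value in \eqref{eq:R}. Only finitely many integrals against $\omega$ occur, so
by Carath\'eodory's theorem we may take $\omega$ with finite support. Put
$W(j|z):=Q(C_j|z)$ and $d_j:=(\sum_z\omega(z)W(j|z)^\lambda)^{1/\lambda}$, so
that $\Phi^s=\sum_jd_j^s$. On the indices with $d_j>0$, let $(Z,J)$ have the
law
\[
\mathbb P(z,j):=\frac{d_j^s}{\Phi^s}\cdot
\frac{\omega(z)W(j|z)^\lambda}{d_j^\lambda}.
\]
Let $I$ be the mutual information of $Z$ and $J$, let $G$ be the conditional
entropy of $J$ given $Z$, and let $S:=-\mathbb E\log W(J|Z)$. The entropy of
$J$ is $I+G=s\log\Phi-s\,\mathbb E\log d_J$. Moreover
\[
I\le\mathbb E\log\frac{\mathbb P(Z|J)}{\omega(Z)}
=-\lambda S-\lambda\,\mathbb E\log d_J.
\]
Eliminating $\mathbb E\log d_J$ and using \eqref{eq:indices}, we get
\begin{equation}\label{eq:variational}
\log\Phi\le\frac Ip+\frac Gs-S.
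\end{equation}

Choose joint types of length $t$ that are supported in the support of
$\mathbb P$ and converge to $\mathbb P$ as $t\to\infty$. Join a signal word to
an index word when they have the chosen joint type. This is a biregular graph
between the two marginal type classes. By the standard estimates for types
\citep[Chapter 2]{csiszar}, there are $n_t=e^{t(I+G)+o(t)}$ index words, each
signal word has $m_t=e^{tG+o(t)}$ neighbours, and $W^{\otimes t}$ takes the
same value $w_t=e^{-tS+o(t)}$ on all edges.

Let $b_t$ be the largest power of two not exceeding $\lceil m_t/2\rceil$. As
long as at most half of the index words have been used, a signal word has on
average at least $m_t/2$ unused neighbours. We can then select a signal word
$z^i$ and a set $B_i$ of $b_t$ of its unused neighbours. This procedure ends
with $K$ disjoint sets, where $n_t/2<Kb_t\le n_t$. Identify each index word
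with the corresponding product of cells.

If $p\ge2$, take $b=1$, $B_{i,1}=B_i$ and $\delta=b_tw_t$. Then $\varrho\to I$
and $\Lambda\to S-G$. If $p<2$, take $b=b_t$, let the $B_{i,v}$ be the single
words of $B_i$, and take $\delta=\sqrt{b_t}\,w_t$. Then $\varrho\to I+G$ and
$\Lambda\to S-G/2$. In both cases $\varrho/p-\Lambda$ converges to the right
side of \eqref{eq:variational}.
\end{proof}

\begin{lemma}\label{lm:minimax}
For every $\beta'\in(0,\beta)$ there is a $(t,K,b,\delta)$-code such that
$k:=Kb$ satisfies
\begin{equation}\label{eq:goodcode}
\log k>\beta'\bigg[t\log\frac1\alpha+\log\frac4\delta
+\Big(\frac{\log(k+1)}D-t\log\ell\Big)_+\bigg].
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\in(1/\beta,1/\beta')$. To each code attach the affine function
\[
\psi(\eta):=\Big(u-\frac\eta D\Big)\varrho-\Lambda+\log(\alpha\ell^\eta),
\qquad\eta\in[0,1].
\]
For each $\eta$, the supremum of $\psi(\eta)$ over all codes is nonnegative.
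Indeed, if $u>\eta/D$, define $p$ by $1/p=u-\eta/D$. Then
$\alpha\ell^\eta R_p\ge1$ by \eqref{eq:beta}, and Lemma \ref{lm:code} applies.
If $u\le\eta/D$, then \eqref{eq:beta} with $p=\infty$ gives
$\alpha\ell^\eta\ge1$, and the trivial code suffices.

Let $\xi>0$. By compactness there are finitely many codes whose functions
$\psi$ have a maximum greater than $-\xi$ at every point of $[0,1]$. By von
Neumann's minimax theorem, some convex combination of these functions is
greater than $-\xi$ on $[0,1]$. Its weights may be taken rational, so it is
the function $\psi$ of a single code. Minimizing over $\eta$ gives, for this
code,
\[
u\varrho>\Theta-\xi,\qquad
\Theta:=\log\frac1\alpha+\Lambda+\Big(\frac\varrho D-\log\ell\Big)_+
\ge\log\frac1\alpha.
\]
With $\xi=(1-u\beta')\log(1/\alpha)$ we get $\varrho>\beta'\Theta$. A
sufficiently high power of this code satisfies \eqref{eq:goodcode}.
\end{proof}

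From now on we fix a code that satisfies \eqref{eq:goodcode}.

\subsection{Eliciting the observations}

We want the reward to depend on which set $B_{i,v}$ was observed. The hidden
state has no access to the observations, so the agent must be paid to report
them. To prepare this, for finite $\F\subset\Z$ let
\[
\chi_\F(y):=\frac{(q(y|z))_{z\in\F}}{\sum_{z\in\F}q(y|z)}\in\mathscr P(\F),
\]
with $\chi_\F(y):=0$ if the denominator vanishes.

\begin{lemma}\label{lm:elicit}
There are a finite set $\F\subset\Z$ containing all letters of the words
$z^i$, disjoint nonempty compact sets
$\mathsf K_1,\dots,\mathsf K_m\subset\mathscr P(\F)$, and disjoint sets
$\mathcal W_{i,v}\subset[m]^t$ with the following property. If
$\Y_j:=\chi_\F^{-1}(\mathsf K_j)$ and
\[
B'_{i,v}:=\bigcup_{\mathbf j\in\mathcal W_{i,v}}
\Y_{j_1}\times\dots\times\Y_{j_t},
\]
then $Q^{\otimes t}(B'_{i,v}|z^i)\ge\delta/(2\sqrt b)$.
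\end{lemma}
\begin{proof}
All the sets $B_{i,v}$ are unions of products of cells of one finite partition
$\{C_j\}$. Let $\mathcal W_{i,v}$ be the corresponding sets of index words.
Let $\bar Q$ be the sum of $Q(\cdot|z)$ over the letters $z$ of the code. It
suffices to make $\bar Q(C_j\triangle\Y_j)$ arbitrarily small for every $j$.

Let $\F$ run through an increasing sequence of finite sets that contain these
letters and whose union contains $\Z_0$. The $\sigma$-algebras
$\sigma(\chi_\F)$ increase. By Assumption \ref{as:sensor}(ii) the maps
$\chi_\F$ separate the points of the Borel space $\Y$, so they generate its
Borel $\sigma$-algebra. Hence, for large $\F$, the cells $C_j$ are
approximated in $\bar Q$-measure by the preimages under $\chi_\F$ of disjoint
Borel sets. Since $\chi_\F\ne0$ holds $\bar Q$-almost everywhere, inner
regularity lets us replace these sets by compact subsets of $\mathscr P(\F)$.
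Finally, discard the indices whose compact set is empty, and the words that
contain them.
\end{proof}

Write $\chi:=\chi_\F$. Choose $\Delta\in(0,1]$ such that distinct sets
$\mathsf K_j$ are at Euclidean distance at least $2\Delta$. Let
$\mathsf R_j\subset\mathsf K_j$ be a finite $\Delta$-net of $\mathsf K_j$. We
call $c\in\mathsf R_j$ a \emph{report with index $j$}, and we define the score
\[
\operatorname{sc}(z,c):=2c_z-|c|^2\in[-1,1].
\]
For $y\in\Y_j$ we have
$\sum_z\chi_z(y)\operatorname{sc}(z,c)=|\chi(y)|^2-|\chi(y)-c|^2$. So if $c$
has an index other than $j$, and $c^*$ is a point of $\mathsf R_j$ nearest to
$\chi(y)$, then
\begin{equation}\label{eq:margin}
\sum_{z\in\F}\chi_z(y)\big(\operatorname{sc}(z,c^*)-\operatorname{sc}(z,c)\big)
\ge3\Delta^2.
\end{equation}

\subsection{The model}

Fix the constants
\[
\theta:=(k+1)^{-1/D},\qquad\sigma:=\min\{1,\ell\theta^{1/t}\},\qquad
\vartheta:=\frac1{2t},\qquad\kappa:=\frac{3\Delta^2\vartheta}{8|\F|},
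\]
a default signal $z_0\in\F$, and a $b\times b$ Hadamard matrix $H$. A
\emph{label} is a pair $(i,u)\in[K]\times[b]$ or the symbol $*$, so there are
$k+1$ labels. For a label $\xi$ and $\mathbf j\in[m]^t$ put
\[
\Psi(\xi,\mathbf j):=\begin{cases}H_{uv}&\text{if $\xi=(i,u)$ and
$\mathbf j\in\mathcal W_{i,v}$ for some $v$},\\0&\text{otherwise.}\end{cases}
\]
The hidden state holds a sequence of labels and spends $t$ steps on each. It
transmits the word $z^i$ named by the current label, collects the reports of
the agent, and multiplies a stored sign by $\Psi$. Occasional hidden audits
make truthful reports optimal. The formal description follows.

\begin{enumerate}[(a)]
\item \emph{Actions.} An action is a pair $(c,\hat g)$ of a report $c$ and a
guess $\hat g\in\{\pm1\}$.

\item \emph{States.} There is an absorbing dead state, with signal $z_0$ and
reward zero. A live state consists of a sequence of labels
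$(\xi_0,\xi_1,\dots)$ and a \emph{finite part}. The finite part contains a
phase $\tau\in\{0,\dots,t\}$, the current signal $z\in\F$, an audit flag
$e\in\{0,1\}$, a word $\mathbf j$ over $[m]$ of length $(\tau-1)_+$, and a
sign $\varsigma\in\{-1,0,1\}$. The map $\zeta$ returns $z$. For $\tau\ge1$,
let $\mathbf j^+$ be $\mathbf j$ followed by the index of the current report.

\item \emph{Transitions.} A live state dies with probability $1-\sigma$.
Otherwise it is updated as follows. If $\tau=0$, the phase becomes $1$. If
$0<\tau<t$, the phase increases by one and $\mathbf j$ becomes $\mathbf j^+$.
If $\tau=t$, the sign is multiplied by $\Psi(\xi_0,\mathbf j^+)$, the word is
erased, the labels are shifted to the left, and the phase becomes $1$.

After the update, a new flag and signal are drawn. With probability
$\vartheta$ we set $e=1$ and draw $z$ uniformly from $\F$. Otherwise $e=0$ and
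$z=z^i_\tau$, where $\tau$ is the new phase and $(i,u)$ is the new $\xi_0$; if
that label is $*$, then $z=z_0$.

\item \emph{Rewards.} The reward is zero if $\tau=0$ or $\xi_0=*$. Otherwise
it is $\frac12e\operatorname{sc}(z,c)$, to which the \emph{bonus}
$\kappa\,\varsigma\,\Psi(\xi_0,\mathbf j^+)\,\hat g$ is added when $\tau=t$
and $\xi_1=*$.

\item \emph{Metric.} Two live states with the same finite part, whose labels
first differ at a position $n\ge1$, are at distance $\theta^{n-\tau/t}$. All
other pairs of distinct states are at distance $1$.
\end{enumerate}

\begin{proposition}
This POMDP belongs to $\mathfrak M(Q,D,\ell)$.
\end{proposition}
\begin{proof}
The state space is a compact ultrametric space of diameter $1$. Fixing the
finite part and $\xi_0,\dots,\xi_n$ gives a set of diameter at most
$\theta^n$. There are $O((k+1)^n)=O(\theta^{-nD})$ such sets, so Assumption
\ref{as:model}(i) holds. Clearly $|r|\le1$.

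For pairs at distance $1$, conditions (ii)--(iv) hold with any $L\ge2$ and
$\Gamma=\sum_{z\in\F}Q(\cdot|z)$, because $\ell\ge1$. Now let $d(x,x')<1$.
Then $x$ and $x'$ have the same finite part and the same $\xi_0$, and if
$\tau=t$ they also have the same $\xi_1$. So their signals and rewards agree.
Use the same random draws for the two transitions. Either both states die, or
their successors have the same finite part and are at distance
$\theta^{-1/t}d(x,x')$. The expected distance is
$\sigma\theta^{-1/t}d(x,x')\le\ell\,d(x,x')$.
\end{proof}

Death is independent of everything else and ends all rewards. Every policy
therefore has the same return as in the model without death and with discount
factor $\bar\alpha:=\alpha\sigma$. We compute in that model.

\subsection{Proof of the lower bound}\label{sec:proofb}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Fix $n\ge1$. In this proof $i\in[K]^n$ and $u,v\in[b]^n$ are multi-indices.
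Accordingly $z^i$ denotes a concatenated word of length $nt$, the sets
$\mathcal W_{i,v}$ and $B'_{i,v}$ are $n$-fold products, and $H$ stands for
$H^{\otimes n}$. The sets $B'_{i,v}$ are pairwise disjoint.

Step 1. \emph{A family of beliefs.} For $g\in\{\pm1\}^{[K]^n\times[b]^n}$ put
$w_{iu}:=b^{-3n/2}\sum_vH_{uv}g_{iv}$. Orthogonality gives
$\sum_uw_{iu}^2=b^{-n}$, and hence
\begin{equation}\label{eq:hadamard}
\sum_u|w_{iu}|\le1,\qquad\sum_uw_{iu}H_{uv}=b^{-n/2}g_{iv}.
\end{equation}
Let $\mu_g$ be the law of the following state of phase $0$, with signal $z_0$
and flag $0$. The index $i$ is uniform. Given $i$, the pair $(u,\varsigma)$
equals $(u,\operatorname{sign}w_{iu})$ with probability $|w_{iu}|$. With the
remaining probability, $\varsigma=0$ and $u$ takes a fixed value. The labels
are $(i_1,u_1),\dots,(i_n,u_n),*,*,\dots$

Rewards are earned only at the times $1,\dots,nt$, and the bonus only at time
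$nt$. Let $\bar q$ be the average of $q(\cdot|z)$ over $z\in\F$. Given $i$,
the observations $y=(y_1,\dots,y_{nt})$ are independent of $(u,\varsigma)$ and
have the density
\begin{equation}\label{eq:density}
q_i(y):=\prod_{l=1}^{nt}\big[(1-\vartheta)q(y_l|z^i_l)+\vartheta\bar q(y_l)\big]
\ge2^{-n}\prod_{l=1}^{nt}q(y_l|z^i_l).
\end{equation}
Their unconditional density $q_*:=K^{-n}\sum_iq_i$ depends neither on $g$ nor
on the policy. We record two facts about conditional rewards.

First, $q(\cdot|z)\le|\F|\bar q$ for $z\in\F$. Bayes' rule, applied given $i$
and then averaged over $i$, shows that the flag and signal at time $l$ satisfy
\begin{equation}\label{eq:audit}
\mathbb P(e_l=1,\ z_l=z\mid y)=\vartheta_l(y)\,\chi_z(y_l)
\qquad\text{with}\quad\vartheta_l(y)\ge\vartheta/|\F|.
\end{equation}
Second, suppose that at $y$ the reported indices form a word in
$\mathcal W_{i,v}$. The sets $\mathcal W_{i,v}$ are disjoint, so the bonus
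vanishes unless the hidden index is this $i$. By \eqref{eq:hadamard},
\begin{equation}\label{eq:bonus}
q_*(y)\,\mathbb E[\text{bonus}\mid y]
=\kappa K^{-n}b^{-n/2}q_i(y)\,g_{iv}\,\hat g(y),
\end{equation}
where $\hat g(y)$ is the guess at time $nt$.

Step 2. \emph{No policy is good for two distant sign vectors.} Let $\pi$ be
any policy, and modify it to a policy $\pi^g$ as follows. Whenever
$y_l\in\Y_j$ and the report of $\pi$ at time $l\le nt$ has an index other than
$j$, replace it by a point of $\mathsf R_j$ nearest to $\chi(y_l)$. If
$y\in B'_{i,v}$, replace the guess at time $nt$ by $g_{iv}$. All other
decisions remain the same functions of $y$. Let $\Xi_g(y)$ be $q_*(y)$ times
the conditional expected gain of $\pi^g$ over $\pi$ given $y$, under $\mu_g$.
There are three cases, and which one occurs does not depend on $g$.

If some report is replaced, then by \eqref{eq:margin} and \eqref{eq:audit} the
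scores gain at least
$\bar\alpha^{nt}\cdot3\Delta^2\vartheta/(2|\F|)=4\kappa\bar\alpha^{nt}$. The
bonus loses at most $2\kappa\bar\alpha^{nt}$. Hence
$\Xi_g(y)\ge2\kappa\bar\alpha^{nt}q_*(y)$.

If no report is replaced and $y$ lies in no $B'_{i,v}$, then $\Xi_g(y)=0$.

If no report is replaced and $y\in B'_{i,v}$, then the reported word lies in
$\mathcal W_{i,v}$. With $\hat g(y)$ the guess of $\pi$, \eqref{eq:bonus}
gives
\[
\Xi_g(y)=\kappa\bar\alpha^{nt}K^{-n}b^{-n/2}q_i(y)\big(1-g_{iv}\hat g(y)\big).
\]

Thus $\Xi_g\ge0$ everywhere. Moreover, if $g_{iv}\ne g'_{iv}$ and
$y\in B'_{i,v}$, then in both the first and the third case
\[
\Xi_g(y)+\Xi_{g'}(y)\ge2\kappa\bar\alpha^{nt}K^{-n}b^{-n/2}q_i(y).
\]
By \eqref{eq:density} and Lemma \ref{lm:elicit},
$\int_{B'_{i,v}}q_i\,dy\ge(\delta/4)^nb^{-n/2}$. Suppose that $g$ and $g'$
differ in at least $k^n/4$ coordinates. Since $k=Kb$, we obtain
\[
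\Big(\phi^*(\mu_g)-\int f^\pi_\infty\,d\mu_g\Big)
+\Big(\phi^*(\mu_{g'})-\int f^\pi_\infty\,d\mu_{g'}\Big)
\ge\epsilon_n:=\frac\kappa2\Big(\frac{\bar\alpha^t\delta}4\Big)^n.
\]
Taking the infimum over $\pi$ gives
\begin{equation}\label{eq:gap}
\phi^*(\mu_g)+\phi^*(\mu_{g'})-2\phi^*\Big(\frac{\mu_g+\mu_{g'}}2\Big)
\ge\epsilon_n.
\end{equation}

Step 3. \emph{Counting.} Let $\mathcal N$ be a finite set of bounded Borel
functions with $|\phi^*-\phi_{\mathcal N}|\le\epsilon<\epsilon_n/4$. If one
$f\in\mathcal N$ attains the maximum at both $\mu_g$ and $\mu_{g'}$, then it
also attains it at their midpoint. The left side of \eqref{eq:gap} is then at
most $4\epsilon<\epsilon_n$. By \eqref{eq:ball}, a greedy choice gives at
least $e^{k^n/8}$ sign vectors that pairwise differ in at least $k^n/4$
coordinates. They all need different functions, so
\[
\log|\mathcal N|\ge k^n/8\qquad\text{whenever}\quad\epsilon<\epsilon_n/4.
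\]
Finally, $t\log(1/\sigma)=(\log(k+1)/D-t\log\ell)_+$. So \eqref{eq:goodcode}
says that $k=(4/(\bar\alpha^t\delta))^{\beta''}$ for some $\beta''>\beta'$.
Given a small $\epsilon$, take the largest $n$ with $\epsilon<\epsilon_n/4$.
Then $k^n/8$ is at least a fixed multiple of $\epsilon^{-\beta''}$, which
exceeds $\epsilon^{-\beta'}$ once $\epsilon$ is small enough.
\end{proof}

\textbf{Open Problem}. Our extremal models live on Cantor spaces, and their
number of actions may grow as $\beta'\to\beta$. The upper bound applies to
smooth dynamics on a cube and to any fixed number of actions. We do not
determine the optimal exponent within these smaller classes, nor for strictly
contracting dynamics, where $\ell<1$.

\section{Appendix}

\begin{lemma}\label{lm:quantize}
Let $T<\infty$ and $\xi>0$, and consider finitely many policies and finitely
many initial states. There is a finite partition $\mathcal C$ of $\Y$ such
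that, for each of these policies $\pi$, some $\mathcal C$-policy $\pi'$
satisfies $|f_T^\pi-f_T^{\pi'}|\le\xi$ at each of these states.
\end{lemma}
\begin{proof}
For $t<T$, let $m_t$ be the sum of the laws of $(Y_1,\dots,Y_t)$ over the
given initial states and over all fixed action sequences of length $t$. This
is a finite measure. It dominates the law of $(Y_1,\dots,Y_t)$ under any
policy started at one of these states. Finite unions of products of Borel sets
form an algebra that generates the Borel $\sigma$-algebra of $\Y^t$. So there
are maps $\pi'_t$, measurable with respect to this algebra, for which
$m_t(\pi_t\ne\pi'_t)$ is arbitrarily small. Let $\mathcal C$ be the partition
generated by all the factors that occur. The processes under $\pi$ and $\pi'$
can be coupled to agree until the two policies first differ. Their returns
therefore differ by at most
$\frac2{1-\alpha}\sum_{t<T}m_t(\pi_t\ne\pi'_t)$.
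\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:formula}]
If $\ell=1$, the constraint in \eqref{eq:beta} does not involve $\eta$, which
gives (i). In general, the choice $\eta=0$ gives $1/\beta\ge1/p^*$. Every
admissible pair satisfies $\alpha R_p<1$ and $\alpha\ell^\eta<1$. Hence, for
$\ell>1$,
\[
\frac1\beta\le\frac1{p^*}
+\frac1D\min\Big\{1,\frac{\log(1/\alpha)}{\log\ell}\Big\},
\]
and (ii) follows.

For (iii), let $2\le p<\infty$ and let $\omega$ have finite support. By
Minkowski's inequality and martingale convergence, the supremum over
$\mathcal C$ in \eqref{eq:R} equals
$\int(\sum_z\omega(z)q(y|z)^\lambda)^{1/\lambda}dy$. So $p\log R_p$ is the
R\'enyi capacity $C_\lambda$, and $\alpha R_p<1$ means
$C_{p/(p-1)}<p\log(1/\alpha)$. The capacity $C_\lambda$ is nondecreasing in
$\lambda$. If it is finite for some $\lambda>1$, then it tends to the Shannon
capacity $C_1$ as $\lambda\downarrow1$ \citep{nakiboglu}.

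Put $a:=\log(1/\alpha)$. For each $\lambda\in(1,2]$ we get
$p^*\le\max\{\lambda/(\lambda-1),\,C_\lambda/a\}$. If $C_1/a\ge2$, then also
$p^*\ge C_1/a$, because $R_p$ is nonincreasing. Letting $\alpha\to1$ and then
$\lambda\to1$ shows that $ap^*\to C_1$. Since $a/(1-\alpha)\to1$, this proves
(iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:memory}]
In Algorithm \ref{algo}, each element of $\mathcal N_{t+1}$ comes with an
action and a Borel map $\Y\to\mathcal N_t$. Let the single element of
$\mathcal N_0$ repeat an arbitrary action. The disjoint union of
$\mathcal N_0,\dots,\mathcal N_T$ is then a controller with at most
$(T+1)\exp(c\,\epsilon^{-\beta'})$ nodes. The return of a node
$f\in\mathcal N_T$ differs from $f$ by at most $\epsilon/2$, so the controller
is $2\epsilon$-optimal.

Conversely, the returns of the nodes of an $\epsilon$-optimal controller form
a set $\mathcal N$ of bounded Borel functions with
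$\phi^*-\epsilon\le\phi_{\mathcal N}\le\phi^*$. Theorem \ref{th:main}(b)
applies to this set.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et al.(1997)]{alon}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive
dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 1997.

\bibitem[Anthony and Bartlett(1999)]{anthony}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical
Foundations}. Cambridge University Press, 1999.

\bibitem[Brier(1950)]{brier}
G.~W. Brier. Verification of forecasts expressed in terms of probability.
\emph{Monthly Weather Review} 78, 1950.

\bibitem[Carl et al.(1999)]{carl}
B.~Carl, I.~Kyrezi and A.~Pajor. Metric entropy of convex hulls in Banach
spaces. \emph{J. London Math. Soc.} 60, 1999.

\bibitem[Csisz\'ar and K\"orner(2011)]{csiszar}
I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for
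Discrete Memoryless Systems}, second edition. Cambridge University Press,
2011.

\bibitem[Hsu et al.(2007)]{hsu}
D.~Hsu, W.~S. Lee and N.~Rong. What makes some POMDP problems easy to
approximate? \emph{Advances in Neural Information Processing Systems} 20,
2007.

\bibitem[Kaelbling et al.(1998)]{kaelbling}
L.~P. Kaelbling, M.~L. Littman and A.~R. Cassandra. Planning and acting in
partially observable stochastic domains. \emph{Artificial Intelligence} 101,
1998.

\bibitem[Kara et al.(2024)]{kara}
A.~D. Kara, E.~Bayraktar and S.~Y\"uksel. Near optimal approximations and
finite memory policies for POMPDs with continuous spaces. arXiv:2410.02895,
2024.

\bibitem[Laschos et al.(2019)]{laschos}
V.~Laschos, K.~Obermayer, Y.~Shen and W.~Stannat. A
Fenchel-Moreau-Rockafellar type theorem on the Kantorovich-Wasserstein space
with applications in partially observable Markov decision processes.
\emph{J. Math. Anal. Appl.} 477, 2019.

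\bibitem[Lim et al.(2023)]{lim}
M.~H. Lim, T.~J. Becker, M.~J. Kochenderfer, C.~J. Tomlin and Z.~N. Sunberg.
Optimality guarantees for particle belief approximation of POMDPs.
\emph{J. Artificial Intelligence Research} 77, 2023. arXiv:2210.05015.

\bibitem[Nakibo\u{g}lu(2019)]{nakiboglu}
B.~Nakibo\u{g}lu. The R\'enyi capacity and center. \emph{IEEE Trans. Inform.
Theory} 65, 2019. arXiv:1608.02424.

\bibitem[Pineau et al.(2006)]{pineau}
J.~Pineau, G.~Gordon and S.~Thrun. Anytime point-based approximations for
large POMDPs. \emph{J. Artificial Intelligence Research} 27, 2006.

\bibitem[Polyanskiy and Verd\'u(2010)]{polyanskiy}
Y.~Polyanskiy and S.~Verd\'u. Arimoto channel coding converse and R\'enyi
divergence. \emph{Proc. 48th Allerton Conference}, 2010.

\bibitem[Porta et al.(2006)]{porta}
J.~M. Porta, N.~Vlassis, M.~T.~J. Spaan and P.~Poupart. Point-based value
iteration for continuous POMDPs. \emph{J. Machine Learning Research} 7, 2006.

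\bibitem[Saldi et al.(2017)]{saldi}
N.~Saldi, S.~Y\"uksel and T.~Linder. Finite model approximations for partially
observed Markov decision processes with discounted cost. arXiv:1710.07009,
2017.

\bibitem[Smallwood and Sondik(1973)]{smallwood}
R.~D. Smallwood and E.~J. Sondik. The optimal control of partially observable
Markov processes over a finite horizon. \emph{Operations Research} 21, 1973.

\bibitem[Villani(2009)]{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Yagli and Cuff(2019)]{yagli}
S.~Yagli and P.~Cuff. Exact exponent for soft covering. \emph{IEEE Trans.
Inform. Theory} 65, 2019. arXiv:1801.00714.

\end{thebibliography}

\end{document}
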